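# Data Geometry Determines the Number of Linear Regions at Every Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network cuts its input space into regions on which it is linear, and the regions that matter are those that contain data. We determine how many there are for a randomly initialized Gaussian network without biases. The result holds for every subset $T$ of a sphere, in every dimension, at every width $n$ and depth $L$. Let $\mathcal N(T,w)$ be the least number of sets of Gaussian width at most $w$ that cover $T$. Up to universal constant factors, the logarithm of the number of regions meeting $T$ is typically
$$\min\Big\{n,\ \inf_{w>0}\Big[\log\mathcal N(T,w)+\min\{(nLw)^{2/3},(n^2w)^{2/5}\}\Big]\Big\}.$$
No smoothness, convexity or low dimensionality is assumed. We deduce the growth exponent on manifolds and fractals, the noise level at which the count near a manifold stops being polynomial, and the depth beyond which further layers have little effect on a given data set. At bounded depth the characterization also holds with Gaussian biases.

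## 1 Introduction

The number of linear regions is a standard measure of the expressivity of a ReLU network. Chosen weights can make it exponential in the depth (Montúfar et al., 2014). For random weights, Hanin and Rolnick (2019a,b) proved upper bounds that are polynomial in the number of neurons, with the input dimension as exponent.

Data occupy a small part of the input space, so the relevant number is that of the regions which meet the data. Tiwari and Konidaris (2022) asked how the geometry of the data controls this number. For a smooth manifold they bounded the density of region boundaries from above and the distance to a boundary from below. They left open a lower bound on the number of regions. Their question also extends well beyond manifolds. A data set can be finite or noisy, and can have different dimensions at different scales. One would like to know which geometric quantity decides the count in all these cases.

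We show that it is the number of sets of small Gaussian width needed to cover the data. We prove upper and lower bounds in terms of this quantity. They match on the logarithmic scale, with constants that do not depend on the data, its ambient dimension, the width or the depth. To our knowledge this is new even for one layer, where it extends the function counting theorem of Cover (1965), up to constants in the exponent, from the sphere to all of its subsets.

The formula has several consequences. Curvature and ambient dimension matter only through the distances between data points. On a fixed set of box dimension $D$ there are $(n\min\{L,n\})^{D+o(1)}$ regions. This polynomial law is fragile: in ambient dimension $d\ge n$, noise of size $1/n$ around a manifold already produces $\exp(\Theta(\min\{n,d^{1/3}\}))$ regions in one layer. Finally, on any data set, a deep network behaves like one layer with as many neurons until the depth times the logarithm of the count reaches the width. After that the logarithm of the count can grow only by a constant factor.

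## 2 Preliminaries and Background

We first describe how we measure the geometry of data, and then the network and its regions. Earlier work is discussed in Appendix C. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.1 Data Geometry and Definitions

A data set is any nonempty subset $T$ of the unit sphere $S^{d-1}\subset\mathbb R^d$. Rescaling an input does not change which neurons are active in a network without biases, so restricting to the sphere loses nothing.

**Definition 2.1.** The *Gaussian width* of a bounded set $K\subset\mathbb R^d$ is $\operatorname{gw}(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. For $w>0$, let $\mathcal N(T,w)$ be the least number of sets of Gaussian width at most $w$ whose union is $T$.

An $m$-dimensional ball of radius $r$ has Gaussian width about $r\sqrt m$. Thus $\mathcal N(T,w)$ is a covering number in which a piece must be smaller where the data has more directions.

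### 2.2 Linear Regions of Deep ReLU Networks

Let $W_1\in\mathbb R^{n\times d}$ and $W_2,\dots,W_L\in\mathbb R^{n\times n}$ have independent standard Gaussian entries. With $\sigma(t)=\max\{t,0\}$, put
$$h_0(x)=x,\qquad h_l(x)=\sqrt{2/n}\,\sigma(W_lh_{l-1}(x)).$$
Up to positive rescalings of the layers, this is the initialization of He et al. (2015). Number the neurons $i=1,\dots,nL$ layer by layer. Neuron $i$ lies in layer $l(i)$, and its pre-activation $z_i(x)$ is the corresponding coordinate of $W_{l(i)}h_{l(i)-1}(x)$.

The *activation pattern* of $x$ is $(\mathbf 1[z_i(x)>0])_{i\le nL}$. The inputs with a given pattern form a convex cone on which the network is linear. We call it a *region*.

**Definition 2.2.** $Z(T)$ is the number of regions whose interior meets $T$.

A fixed nonzero input is almost surely interior to its region. Hence $Z(T)$ almost surely equals the number of patterns on a fixed countable dense subset of $T$.

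## 3 Linear Regions on Arbitrary Data

The architecture enters our results through one increasing function.

**Definition 3.1.** Put
$$\psi(w)=\min\{(nLw)^{2/3},\,(n^2w)^{2/5}\},\qquad \Phi_{n,L}(T)=\min\Big\{n,\ \inf_{w>0}\big[\log\mathcal N(T,w)+\psi(w)\big]\Big\}.$$

The three theorems below hold for all $d$, $n$, $L$ and $T\subset S^{d-1}$.

**Theorem 3.2.** *If $\log\mathcal N(T,w)+\psi(w)\le cn$, then with probability at least $1-Ce^{-c\sqrt{\psi(w)}}$,*
$$Z(T)\le \mathcal N(T,w)\,e^{C\psi(w)}.$$
*Moreover, $Z(S^{d-1})\le e^{Cn}$ with probability at least $1-Ce^{-c\sqrt n}$.*

Since $\psi(w)\le(n^2w)^{2/5}$, these bounds stay finite as the depth grows. The proof is in Appendix E. The next theorem, proved in Appendix F, shows that the covering number cannot be replaced by anything essentially smaller.

**Theorem 3.3.** *If $\psi(w)\le n$, then with probability at least $1-Ce^{-c\psi(w)}$,*
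$$Z(T)\ge\min\{\mathcal N(T,w),\,e^{c\psi(w)}\}.$$

Choosing $w$ to balance the two terms gives the main result.

**Theorem 3.4.** *Let $\Phi=\Phi_{n,L}(T)$. With probability at least $1-Ce^{-c\sqrt\Phi}$,*
$$c\,\Phi\le\log Z(T)\le C\,\Phi .$$
*If a subset $T'$ of any unit sphere is the image of $T$ under a $\Lambda$-Lipschitz map, with $\Lambda\ge1$, then $\Phi_{n,L}(T')\le\Lambda^{2/3}\,\Phi_{n,L}(T)$.*

So two data sets with comparable Euclidean distances have comparable $\log Z$, however they are curved and in whatever dimensions they lie.

### 3.1 Intuition for Theoretical Results

Consider a small set of Gaussian width $w$ and one layer of $N$ neurons. At a point of the set, the $k$ neurons closest to switching have pre-activations of order $k/N$. Together these form a vector of length $k^{3/2}/N$. If the set has many directions, moving inside it shifts this vector by about $w$ in a typical direction of $\mathbb R^k$. Exponentially many orthants are reached when $k^{3/2}/N\lesssim w$, that is, when $k\lesssim(Nw)^{2/3}$.

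In a deep network not every neuron contributes. Relative to lengths, $l$ random layers shrink $k$-dimensional volumes by $e^{-ck^2l/n}$. So only the first $n/k$ layers see $k$ independent directions of the data. Taking $N=n\min\{L,n/k\}$ and solving for $k$ gives $k=\psi(w)$.

## 4 Applications

The proofs for this section are in Appendix H.

### 4.1 Manifolds and Fractals

**Corollary 4.1.** *Let $T$ be fixed, with box dimension $D$. As $n\to\infty$, with $L$ depending arbitrarily on $n$,*
$$\frac{\log Z(T)}{\log(n\min\{L,n\})}\to D\quad\text{in probability.}$$

For a compact $m$-manifold $D=m$. In the present model this gives a lower bound of the kind Tiwari and Konidaris asked for, with the correct exponent.

### 4.2 Noisy Manifolds in High Dimension

Let $M\subset S^{d-1}$ be such that, for $0<r\le1$, the least number of balls of radius $r$ covering $M$ lies between $(Rr)^{-m}$ and $(R/r)^m$, where $m\ge1$. Let $M_\delta$ be the set of points of the sphere within distance $\delta\le1$ of $M$.

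**Corollary 4.2.** *For $d\ge n$ and $n$ large, with constants depending only on $m$ and $R$,*
$$\Phi_{n,L}(M_\delta)\asymp\min\{n,\ \log n+\psi(\delta\sqrt d)\}.$$

At bounded depth, the count is therefore polynomial in $n$ exactly when $\delta\lesssim(\log n)^{3/2}/(n\sqrt d)$. This is far below the noise level $1/n$ that a typical perturbation needs in order to leave its region. At every depth, the count is exponential in $n$ exactly when $\delta\gtrsim\sqrt{n/d}$.

### 4.3 Varying the Depth

**Corollary 4.3.** *Fix $T$ and write $\Phi=\Phi_{n,L}(T)$.*

1. *If $L\Phi\le n$, then $\Phi\le\Phi_{nL,1}(T)\le2\Phi$.*
2. *If $L\Phi\ge n$, then $\Phi\le\Phi_{n,L'}(T)\le2\Phi$ for all $L'\ge L$.*
3. *In all cases $\Phi\le2n^{2/5}\,\Phi_{n,1}(T)^{3/5}$.*

Thus richer data exhaust the benefit of depth sooner. Also, the count in the first layer limits the count at all depths.

### 4.4 Networks with Biases

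A Gaussian bias in the first layer amounts to appending a constant coordinate to the data, so the theorems cover it at every depth. Biases in all layers can be added at bounded depth.

**Corollary 4.4.** *Add an independent $N(0,\beta^2)$ bias, $\beta>0$, to every pre-activation. Then the two-sided bound of Theorem 3.4 holds with $\Phi=\Phi_{n,1}(T)$ and with constants depending only on $L$ and $\beta$.*

## 5 Discussion and Conclusions

The number of linear regions that a random network places on a data set is governed by covers with sets of small Gaussian width. Intrinsic dimension is what this quantity reduces to when the data is fixed and the network grows.

The results have three limitations. The bounds match for $\log Z$, not for $Z$, and we have not optimized the constants. With biases in all layers, we do not determine the dependence on depth. We also treat only initialization. Theorem 3.4 gives a baseline against which the effect of training on any data set can be measured.

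## A Assumptions

**A1.** The weights are independent standard Gaussians and all hidden layers have width $n$.

**A2.** The biases are zero, except in Corollary 4.4.

**A3.** The set $T\subset S^{d-1}$ does not depend on the weights.

After enlarging $C$, each probability bound is vacuous unless the quantity in its exponent is large. We therefore assume in the proofs that $n$ and $\psi(w)$ exceed a large constant.

## B Additional Background

Facts B1 and B2 can be found in Vershynin (2018), together with Gaussian concentration and Dudley's inequality.

**B1.** If $f$ is $\Lambda$-Lipschitz, then $\operatorname{gw}(f(K))\le\Lambda\operatorname{gw}(K)$ (Sudakov–Fernique). A set $K$ splits into at most $e^{C\operatorname{gw}(K)^2}$ sets of diameter at most $1/2$ (Sudakov). Also $\operatorname{diam}K\le\sqrt{2\pi}\operatorname{gw}(K)$.

**B2** (Bernstein). Let $X$ be an average of $n$ independent centered variables with subexponential norm at most $\kappa\le C$. Then $\mathbb Ee^{tX}\le e^{C\kappa^2t^2/n}$ for $|t|\le cn$. Since $e^x\le x+\cosh2x$, it follows that $\mathbb Ee^{t|X|}\le e^{Ct/\sqrt n+Ct^2/n}$ for $0\le t\le cn$.

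**B3** (Gordon, 1988). Let $U$ be a finite set of unit vectors and $B\subset\mathbb R^n$. Let $W$ be a Gaussian matrix with $n$ rows, and let $\xi,\gamma$ be independent standard Gaussian vectors. Then
$$\mathbb P(WU\cap B\ne\emptyset)\le2\,\mathbb P\big(\operatorname{dist}(\xi,B)\le1+\max_{x\in U}\langle\gamma,x\rangle\big).$$
This is the min–max comparison for $\min_{x\in U,y\in B}\max_{|v|=1}\langle v,Wx-y\rangle$.

**B4** (see Amelunxen et al., 2014, Section 5). For a polyhedral cone $F$, let $\angle F$ be its standard Gaussian measure within its linear span. Let $\mathcal C$ be a nonzero pointed polyhedral cone, and let $N_F\subset F^\perp$ be its normal cone at a face $F$. Put
$$\tau_j(\mathcal C)=\sum_{\dim F>j}\angle F\cdot\angle N_F .$$
By the conic Crofton formula, $\tau_j(\mathcal C)\le\mathbb P(\mathcal C\cap\ker G\neq\{0\})$ for a Gaussian matrix $G$ with $j$ rows.

**B5.** For such $G$ and a compact convex set $Q$, the Lebesgue measure of $GQ$ has mean at most $(2\pi e/j)^{j/2}\operatorname{gw}(Q)^j$. This combines the formula of Tsirelson (1986) for intrinsic volumes with the inequality $V_j\le V_1^j/j!$ (Chevet, 1976; McMullen, 1991).

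**B6** (Kac–Rice formula; see Azaïs and Wschebor, 2009). Let $\nu_r$ be $r$-dimensional Hausdorff measure, scaled so that a great $r$-sphere has mass one. Let $R$ be a relatively open subset of a great $(r+q)$-sphere, and let $G$ be Gaussian with $q$ rows. For $f\ge0$,
$$\mathbb E\int_{R\cap\ker G}f(u,G)\,d\nu_r(u)=\int_R\mathbb E[f(u,G)\,\Lambda_u\mid Gu=0]\,d\nu_{r+q}(u).$$
Here $\Lambda_u$ is the Jacobian of $G$ on the tangent space $T_uR$, divided by its mean. It is a product of $q$ independent normalized chi variables, so $\mathbb E\Lambda_u^2\le(\pi/2)^q$.

## C Related Work

Average-case upper bounds on regions and their boundaries are due to Hanin and Rolnick (2019a,b). Tiwari and Konidaris (2022) treat manifolds, and Goujon et al. (2022) treat curves for more general activations. Özkan and Hirsch (2026) find the leading term of the expected boundary measure at fixed depth and dimension. We share the coarea method with these papers. They do not give two-sided bounds on the number of regions meeting a general set.

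For one layer, Plan and Vershynin (2014), Oymak and Recht (2015), Dirksen et al. (2022) and Dirksen and Strachan (2025) study when Hamming distances between patterns approximate distances in an arbitrary set. Covering numbers and local Gaussian widths appear there. The closest argument to ours is that of Dirksen et al. (2022, Section 4). They use the hyperplanes nearest to a point to find two points of a convex body at large Hamming distance, and the exponent $2/3$ arises for the reason given in Section 3.1. We borrow this choice of hyperplanes. The form of $\Phi$ parallels the metric characterization of the Wills functional by Mourtada (2023).

Giryes et al. (2016) and Matzberger and Prochno (2026) use Gaussian width to study the recovery of inputs from random networks. The decay of volumes under Gaussian matrix products goes back to Newman (1986). The role of $L/n$ in ReLU networks appears in Hanin and Nica (2020). The contraction of angles follows from the kernel of Cho and Saul (2009), and Jakub and Nica (2024) study it at finite width.

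## D Proof Sketch

For the upper bound, we enclose each piece of the data in a convex cone and count its regions by projecting a Gaussian vector onto each. The expected count factors into an intrinsic volume of the cone and a number of vertices that depends only on the network. To obtain decay with depth, we weight each vertex by the growth of one reference vector. ReLU layers pull all inputs toward this vector, so a single event concerning its growth controls all vertices at once.

For the lower bound, either the data has many separated points, or some small ball in it has large Gaussian width. Separated points receive different patterns. In a ball of large Gaussian width, we select a point that pushes the neurons nearest to switching in a random direction. A change of measure shows that the network is still nearly linear at this point.

## E Proof of Theorem 3.2

### E.1 Counting Sign Vectors on a Cone

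Let $\mathcal C$ be the convex cone generated by a finite set $K\subset S^{d-1}$ of diameter at most $1/2$.

**Proposition E.1.** *For $j\ge1$, $\tau_j(\mathcal C)\le(C\operatorname{gw}(K)/\sqrt j)^j$.*

*Proof.* Fix $x_0\in K$. Let $Q\subset x_0^\perp$ be the convex hull of the points $x/\langle x,x_0\rangle-x_0$ with $x\in K$. By B1, $\operatorname{gw}(Q)\le C\operatorname{gw}(K)$. The kernel of $G$ meets $\mathcal C\setminus\{0\}$ only if $-Gx_0\in GQ$. The vector $Gx_0$ is independent of $GQ$ and has density at most one. Now apply B4 and B5. ∎

The *sign vector* of $x$ lists the signs, in $\{-,0,+\}$, of its pre-activations. For a sign vector $s$, let $z_i^s$ and $h_l^s$ be the linear maps obtained by replacing $\sigma$ with the identity at neurons of sign $+$ and with zero at the others.

Let $J$ be a set of neurons. Call $x\neq0$ a *$J$-point* if the neurons $i\le\max J$ that vanish at $x$ are exactly those in $J$, and $h_{l(\max J)-1}(x)\ne0$. Every nonzero $x$ is an $\emptyset$-point. We use the following genericity property.

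**(G)** Fix a subspace $E$. Almost surely, at every $J$-point of $E$, with sign vector $s$, the forms $z_i^s$, $i\in J$, are linearly independent on $E$.

To see this, fix $s$ and reveal the rows in order. Let $E_i$ be the subspace of $E$ on which the forms of $J$ preceding $i$ vanish. Both $E_i$ and $h^s_{l(i)-1}$ are independent of row $i$. If such a $J$-point exists, this map is nonzero on $E_i$. Whenever it is nonzero on $E_i$, so is $z_i^s$, almost surely.

Let $\xi\in\mathbb R^d$ be an independent standard Gaussian vector. Consider a $J$-point $x$, with sign vector $s$, in the relative interior of a face $F$ of $\mathcal C$. Call it *critical* if
$$\xi-x\in N_F+\operatorname{span}\{\nabla z_i^s:i\in J\}.\tag{1}$$
Let $X_J$ be the number of critical $J$-points, averaged over $\xi$. Say that $\mathcal C$ *survives layer $l$* if $h_l$ has no zero on $\mathcal C\setminus\{0\}$.

**Proposition E.2.** *Suppose that $\mathcal C$ survives layer $l(p)-1$. Consider the sign vectors of the first $p$ neurons that occur on $\mathcal C\setminus\{0\}$. The number of them that vanish on a given set $J_0$ is at most $2\sum_J3^{|J|}X_J$, where $J$ runs over the zero sets of these sign vectors that contain $J_0$.*

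*Proof.* For such a sign vector $s$, let $P_s$ be the set of $x\in\mathcal C$ at which $z_i^s(x)$ is $\le0$, $=0$ or $\ge0$ according to $s_i$, for all $i\le p$. It is a nonzero polyhedral cone. By induction on the layers, $z_i=z_i^s$ on it.

The projection $x$ of $\xi$ onto $P_s$ is nonzero with probability at least $1/2$. In that case let $s'$ be its sign vector and $J\supset J_0$ the zero set of $s'$. Then $x$ is a $J$-point, and the optimality conditions give (1) with the forms $z_i^s$.

The vectors $s$ and $s'$ agree outside $J$. So $z_i^s-z_i^{s'}$ is a linear combination of the forms $z^s_{i'}$ with $i'\in J$ in earlier layers. Hence $s$ and $s'$ give the same span in (1), and $x$ is critical. Each $x$ arises from at most $3^{|J|}$ vectors $s$. Averaging over $\xi$ proves the claim. ∎

Let $V_J$ be the number of $J$-points of norm one when the input dimension is $|J|+1$. Write $W_{\ge2}$ for the weights after the first layer.

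**Proposition E.3.** $\mathbb E[X_J\mid W_{\ge2}]=\frac12\tau_{|J|}(\mathcal C)\,\mathbb E[V_J\mid W_{\ge2}]$.

*Proof.* Let $j=|J|$, and fix a nonzero face $F$ with span $E$. By (G), the $J$-points in its relative interior form finitely many disjoint relatively open cones $R$ of dimension $\dim F-j$, one for each sign vector of the neurons $i\le\max J$. There are none if $\dim F\le j$.

The component of (1) in $E$ says that $x$ is the projection of $\xi$ onto the span of $R$. This projection lies in $R$ with probability $\angle R$. The same component determines the coefficients of the gradients.

The resulting combination of gradients is $W_1^{\top}b$, where $b$ depends only on $W_{\ge2}$, $W_1|_E$ and the component of $\xi$ in $E$. Given these, the component of $\xi-W_1^\top b$ in $E^\perp$ is a centered isotropic Gaussian. It lies in $N_F$ with probability $\angle N_F$. So $F$ contributes $\angle N_F\cdot\mathbb E[\sum_R\angle R\mid W_{\ge2}]$.

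Now $\sum_R\angle R$ is the $\nu_{\dim F-j-1}$-measure of the unit $J$-points in the relative interior of $F$. By rotation invariance of $W_1|_E$, its conditional mean is $\angle F$ times that of the same measure over all of $E$. The latter measure is half the mean number of unit $J$-points in a uniformly random $(j+1)$-dimensional subspace of $E$. Its conditional mean is therefore $\frac12\mathbb E[V_J\mid W_{\ge2}]$. Sum over $F$. ∎

### E.2 A Weighted Count of Vertices

Fix a unit vector $u_1'\in\mathbb R^n$. For $l\ge2$, let $u_l'$ be the direction of $\sigma(W_lu'_{l-1})$, or $u_1'$ if this vector is zero. Write $\bar x$ for the point of $[1/2,2]$ nearest to $x$, and put
$$b_l=\tfrac2n|\sigma(W_lu'_{l-1})|^2,\qquad\lambda=\mathbb E\tfrac12\log\bar b_l,\qquad\omega_l=\tfrac12\log\bar b_l-\lambda .$$
The $\omega_l$ are independent, identically distributed functions of $W_{\ge2}$. Since $b_l$ has mean $1$ and variance $5/n$, Taylor expansion gives $\lambda=-\frac5{4n}+O(n^{-3/2})$. Since $\omega_l$ is a $1$-Lipschitz function of $b_l$, symmetrization and B2 give
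$$\mathbb Ee^{t\omega_l}\le e^{Ct^2/n}\qquad(|t|\le cn).\tag{2}$$

For nonzero vectors let $\Theta(v,v')$ be one minus the cosine of their angle. Set $\Theta=2$ if either vector is zero. The next estimate describes one layer in which $q$ neurons vanish at the point $u$.

**Proposition E.4.** *There are universal constants $A,c_0>0$ with the following property. Let $r\ge1$, $q\ge0$, $r+q\le c_0n$ and $\alpha_r=Ar^2/n$. Let $u,u'$ be unit vectors, $y\in\mathbb R^q$, and $W$ a Gaussian matrix with $n-q$ rows. Put*
$$v=(\sigma(Wu),0),\qquad v'=(\sigma(Wu'),\sigma(y)),\qquad b=\tfrac2n|v'|^2,\qquad\omega=\tfrac12\log\bar b-\lambda .$$
*Let $\mathrm{Jac}$ be the Jacobian at $u$ of $x\mapsto\sigma(Wx)/|\sigma(Wx)|$ along a fixed $r$-dimensional subspace of $u^\perp$, with $\mathrm{Jac}=0$ if $v=0$. Then $\mathbb E\,\mathrm{Jac}\le1$, and*
$$\mathbb E\big[\mathrm{Jac}\cdot e^{r\omega+\alpha_r\Theta(v,v')}\big]\le\exp\Big(\alpha_r\Theta(u,u')-\frac{r^2}{40n}+Cq+\frac{|y|^2}8\Big).$$

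*Proof.* Put $a=\frac2n|v|^2$ and $p=\frac2n\langle v,v'\rangle$. We choose $A$ first and then $c_0\le\min\{1/A,1/100\}$, so that $\alpha_r\le r$.

*Step 1: the law of the Jacobian.* Let $m\sim\mathrm{Bin}(n-q,\frac12)$ count the positive coordinates of $Wu$. Given $Wu$, the derivative on $u^\perp$ is $|v|^{-1}$ times a standard Gaussian map into a space of dimension $m-1$. Hence
$$\mathrm{Jac}=Ya^{-r/2},\qquad Y=(2/n)^{r/2}\chi_{m-1}\cdots\chi_{m-r},$$
with $Y=0$ if $m\le r$. Given $m$, these chi variables and $|v|\sim\chi_m$ are independent.

For $m>r$ we have $\mathbb E[\chi_{m-1}\cdots\chi_{m-r}]=1/\mathbb E\chi_m^{-r}$. Weighting the law of $\chi_m$ by $\chi_m^{-r}$ gives the law of $\chi_{m-r}$. Therefore $\mathbb E\,\mathrm{Jac}\le1$, and
$$\mathbb E[\mathrm{Jac};\,a<\tfrac12]=\mathbb P(m>r,\ \chi^2_{m-r}<n/4)\le e^{-cn}.\tag{3}$$

*Step 2: volumes grow more slowly than lengths.* We claim that
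$$\log\|Y\|_{4/3}-r\lambda\le-\frac{r^2}{15n}.\tag{4}$$
As $Y$ is stochastically increasing in $m$, we may take $q=0$.

Let $(m)_r$ denote the falling factorial. For $m\ge r$ we have $\mathbb E[Y^2\mid m]=(2/n)^r(m)_r(1-r/m)$. Weighting the binomial law by $(m)_r$ gives $r+\mathrm{Bin}(n-r,\frac12)$. Jensen's inequality then gives
$$\mathbb EY^2\le\frac{(n)_r}{n^r}\Big(1-\frac{2r}{n+r}\Big),\qquad\text{so}\qquad\log\|Y\|_2\le-\frac{r(r-1)}{4n}-\frac r{n+r}.$$
Since $\lambda\ge-1.26/n$ and $r\le n/100$, this proves (4) for $r\ge3$.

For $r\le2$ write $\frac2n\chi^2_{m-k}=1+\Delta_k$. Up to $O(n^{-2})$, we have $\mathbb E\Delta_k=-2k/n$, $\mathbb E\Delta_k^2=5/n$ and $\mathbb E\Delta_1\Delta_2=1/n$. Expand $Y^{4/3}=\prod_k(1+\Delta_k)^{2/3}$ to second order. Up to $O(n^{-3/2})$, this gives $\log\|Y\|_{4/3}=-\frac{17}{12n}$ for $r=1$ and $-\frac7{2n}$ for $r=2$. The left side of (4) is then asymptotic to $-\frac1{6n}$ and $-\frac1n$ respectively, which proves (4).

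*Step 3: comparison with the reference vector.* Let $\Delta=\frac12\log(\bar b/\bar a)$ and $\Xi=1-p+|a-1|+|b-1|$. Since $0\le p\le\sqrt{ab}$, we have $\Theta(v,v')\le\Xi$. So on $\{a\ge\frac12\}$ the integrand is at most $Ye^{-r\lambda}e^{r\Delta+\alpha_r\Xi}$.

Append $q$ fresh Gaussian rows to $W$. Let $\Delta^*,\Xi^*$ be the same quantities computed from the images of $u,u'$ under this full layer. Let $H$ be the sum of the squares of the $2q$ fresh pre-activations. Each of $a,b,p$ changes by at most $\frac2n(|y|^2+H)$. For small $c_0$ it follows that
$$r\Delta+\alpha_r\Xi\le r\Delta^*+\alpha_r\Xi^*+(|y|^2+H)/100 .$$

Let $\theta$ be the angle between $u$ and $u'$, and write $\Theta=1-\cos\theta$. The variable $\Delta^*$ is symmetric, and $|\Delta^*|\le|a^*-b^*|$. The difference $a^*-b^*$ is an average of $n$ centered terms with subexponential norm at most $C\sqrt\Theta$. Thus $\mathbb Ee^{t\Delta^*}\le\mathbb E\cosh t(a^*-b^*)$, and B2 gives
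$$\log\|e^{r\Delta^*}\|_{12}\le C_1\Theta r^2/n .$$
By the formula of Cho and Saul (2009), $\mathbb Ep^*=\cos\theta+\phi(\theta)$, where $\phi(\theta)=(\sin\theta-\theta\cos\theta)/\pi$. So B2 also gives
$$\log\|e^{\alpha_r\Xi^*}\|_{12}\le\alpha_r(\Theta-\phi(\theta))+C\alpha_r/\sqrt n+C\alpha_r^2/n .$$
Finally, $\|e^{H/100}\|_{12}\le e^{Cq}$.

*Step 4: conclusion.* Apply Hölder's inequality with exponents $\frac43,12,12,12$. The logarithm of the contribution of $\{a\ge\frac12\}$ is at most
$$\alpha_r\Theta+Cq+\frac{|y|^2}{100}+\frac{r^2}n\Big[-\frac1{15}+C_1\Theta-A\phi(\theta)+\frac{CA}{\sqrt n}+CA^2c_0^2\Big].$$
The function $\phi$ is increasing and positive on $(0,\pi]$. So we can fix $A$ with $C_1\Theta-A\phi(\theta)\le\frac1{60}$ for all $\theta$. For small $c_0$ and large $n$, the bracket is then at most $-\frac1{30}$.

By (3), the event $\{a<\frac12\}$ contributes at most $e^{Cr-cn}$. Since $1\le r\le c_0n$, this is less than $e^{-r^2/(40n)}-e^{-r^2/(30n)}$ for small $c_0$ and large $n$. ∎

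**Proposition E.5.** *Let $1\le j=|J|\le c_0n$, and let $r_l$ be the number of neurons of $J$ in layers after $l$. Then*
$$\mathbb E\Big[V_J\exp\sum_{l\ge2}r_l\omega_l\Big]\le C^j\exp\Big(-\sum_{l\ge1}\frac{r_l^2}{40n}\Big).$$

*Proof.* Let $l_*$ be the last layer meeting $J$. If $l_*=1$, then $V_J\le2$, so assume $l_*\ge2$. Let $G_l$ consist of the $q_l=r_{l-1}-r_l$ rows of $W_l$ that belong to $J$.

For $l<l_*$ we define a finite family $\mathcal R_l$, with multiplicity, of relatively open subsets of great $r_l$-spheres. Start from $\mathcal R_0=\{S^j\}$. Intersect each $R\in\mathcal R_{l-1}$ with $\ker G_l$. Split the result by the signs of the other rows of $W_l$, discarding points where one of them vanishes. On each piece the layer agrees with a linear map. Keep the pieces on whose span this map is injective, and let $\mathcal R_l$ consist of their images under $u\mapsto\sigma(W_lu)/|\sigma(W_lu)|$.

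No $J$-point $x$ is lost in this process. Indeed, by (G), the $r_l$ later forms of $J$ cut the span of its piece down to the line of $x$. These forms factor through the output of layer $l$, which is nonzero at $x$. So the layer is injective on that span.

Let $\mu_l$ be the sum of the measures $\nu_{r_l}$ on the members of $\mathcal R_l$. Applying B6 in layer $l_*$ gives
$$\mathbb E[V_J\mid W_1,\dots,W_{l_*-1}]\le2\mu_{l_*-1}(S^{n-1}).$$

For $1\le l<l_*$ put
$$M_l=\exp\Big(\sum_{k=2}^lr_k\omega_k\Big)\int e^{\alpha_{r_l}\Theta(u,u_l')}\,d\mu_l(u).$$
By the area formula, the integral is at most a sum of integrals over the sets $R\cap\ker G_l$, $R\in\mathcal R_{l-1}$, weighted by $\mathrm{Jac}$. For $l=1$, the bounds $\mathbb E\,\mathrm{Jac}\le1$ and $\Theta\le2$, with B6, give $\mathbb EM_1\le e^{2j}$.

For $l\ge2$, condition on the earlier layers and on $G_l$. Apply Proposition E.4 with $u'=u'_{l-1}$ and $y=G_lu'_{l-1}$. Then integrate over $G_l$ using B6. By Cauchy–Schwarz, $\mathbb E[\Lambda_ue^{|y|^2/8}\mid G_lu=0]\le e^{Cq_l}$. Since $\alpha_{r_l}\le\alpha_{r_{l-1}}$, we obtain
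$$\mathbb EM_l\le e^{Cq_l-r_l^2/(40n)}\,\mathbb EM_{l-1}.$$
Multiply these inequalities, and use $\sum_lq_l\le j$ and $r_1^2/n\le j$. ∎

### E.3 The First Assertion

Put $t=\psi(w)$, $\mathcal N=\mathcal N(T,w)$ and $j_0=\lfloor c_0n\rfloor$. We assume $\log\mathcal N+t\le c_1n$, with $c_1$ much smaller than $c_0$. By monotone convergence we may take $T$ finite. As $t\le n$, we have $w\le\sqrt t$. By B1, $T$ is therefore covered by at most $\mathcal Ne^{Ct}$ cones as in Section E.1, each generated by a set of Gaussian width at most $w$.

*The good event.* Let $S_l=\sum_{k=2}^l\omega_k$, with $S_0=S_1=0$. Let $\mathcal G$ be the event that
$$S_l\ge-\frac{kl}{80n}-1-\frac{\sqrt t}k\qquad\text{for all }l\text{ and all }1\le k\le j_0 .$$
By (2), $\exp(-ck(S_l+kl/(80n)))$ is a supermartingale in $l$ for small $c$. The maximal inequality gives
$$\mathbb P(\mathcal G^c)\le\sum_ke^{-c(k+\sqrt t)}\le Ce^{-c\sqrt t}.$$

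Let $J=\{i_1>\dots>i_j\}$ with $1\le j\le j_0$. Then
$$\sum_{l\ge2}r_l\omega_l=\sum_{k=1}^jS_{l(i_k)-1},\qquad\sum_{k=1}^jk\,(l(i_k)-1)\le\sum_{l\ge1}r_l^2 .$$
Also $\sum_{k\le j}\sqrt t/k\le2\sqrt{tj}\le t+j$. So on $\mathcal G$ the weight in Proposition E.5 is at least $\exp(-\sum_lr_l^2/(80n)-t-2j)$. Using $l(i)-1\ge i/n-1$, we get
$$\mathbb E[V_J;\mathcal G]\le e^tC^j\exp\Big(-\frac1{80n^2}\sum_{k=1}^jk\,i_k\Big).\tag{5}$$

*Summing over $J$.* In terms of the gaps $\delta_k=i_k-i_{k+1}\ge1$, with $i_{j+1}=0$, we have $\sum_kk\,i_k=\sum_k\delta_kk(k+1)/2$. Sum the geometric series in each gap, or simply count the sets $J$. This gives
$$\sum_{|J|=j}\exp\Big(-\frac1{160n^2}\sum_kk\,i_k\Big)\le\min\Big\{\frac{enL}j,\ \frac{Cn^2}{j^2}\Big\}^j .\tag{6}$$
Here we used only half of the exponent in (5). The other half is a factor of at most $e^{-n/160}$ if $J$ meets a layer after $n^2$.

The event $\mathcal G$ depends only on $W_{\ge2}$. So Propositions E.1 and E.3, with (5) and (6), give for each cone
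$$\sum_{|J|=j}3^j\,\mathbb E[X_J;\mathcal G]\le e^t\Big(C\min\Big\{\frac{nLw}{j^{3/2}},\frac{n^2w}{j^{5/2}}\Big\}\Big)^j\le e^t\Big(\frac{Ct}j\Big)^{\kappa j}.$$
Here $\kappa$ is $3/2$ or $5/2$, according to which term attains the minimum in $\psi(w)$. The sum over $j$ is at most $e^{Ct}$. Also $X_\emptyset\le1$.

Let $\Omega$ be the sum of $3^{|J|}X_J$ over all cones and all $|J|\le j_0$. Let $\Omega'$ be the part of this sum in which $|J|=j_0$ or $J$ meets a layer after $n^2$. For small $c_1$,
$$\mathbb E[\Omega;\mathcal G]\le\mathcal Ne^{Ct},\qquad\mathbb E[\Omega';\mathcal G]\le e^{-cn}.$$
By Markov's inequality, with a larger $C$, outside an event of probability $Ce^{-c\sqrt t}$ we have
$$2\Omega\le Z_*:=\mathcal Ne^{Ct}\qquad\text{and}\qquad\Omega'<\tfrac12 .\tag{7}$$

*From $\Omega$ to regions.* Assume (7), and let one of the cones $\mathcal C$ survive layer $l-1$. No point of $\mathcal C\setminus\{0\}$ has $j_0$ vanishing neurons in the first $l$ layers. Otherwise take the least $p$ for which some point has $j_0$ zeros among the first $p$ neurons. All zero sets among these neurons then have size at most $j_0$, and Proposition E.2 gives $\Omega'\ge\frac12$.

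Proposition E.2 with $J_0=\{p\}$ now shows that no neuron in a layer between $n^2+1$ and $l$ vanishes on $\mathcal C\setminus\{0\}$. With $J_0=\emptyset$, it bounds the number of sign vectors of the first $l$ layers by twice the contribution of $\mathcal C$ to $\Omega$.

Suppose that the first layer which $\mathcal C$ fails to survive comes after layer $n^2$. The signs in that layer are constant on the connected set $\mathcal C\setminus\{0\}$. The whole cone is therefore mapped to zero, and later layers create no new patterns. Hence (7) implies $Z(T)\le Z_*$, unless some cone first fails to survive in a layer $l\le n^2$.

To exclude this, fix a cone and such an $l$. Consider the event that the cone survives layer $l-1$ and has at most $Z_*$ sign vectors in the first $l$ layers, each with fewer than $j_0$ zeros. This event is invariant under changing the signs of rows of $W_l$. A fraction at most $Z_*2^{j_0-n}$ of these sign changes makes one of the sign vectors nonpositive throughout layer $l$. The remaining failure probability is therefore at most $\mathcal Ne^{Ct}n^2Z_*2^{j_0-n}\le e^{-cn}$. ∎

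### E.4 The Second Assertion

We show that a bounded number of layers brings any data set within the range of the first assertion.

**Proposition E.6.** *For every $\delta\in(0,1)$ there are $\eta,c_\delta>0$ such that the following holds for large $n$. Let $U\subset S^{n-1}$ be finite, let $W$ be an $n\times n$ Gaussian matrix, and let $U'$ be the set of directions of the nonzero vectors in $\sigma(WU)$. With probability at least $1-e^{-c_\delta n}$, either $U'$ is empty or*
$$\operatorname{gw}(U')^2\le\max\{\delta^2n,\ \operatorname{gw}(U)^2-\eta n\}.$$

*Proof.* Let $g,\xi\in\mathbb R^n$ be independent standard Gaussians. For $y\in\mathbb R^n$ with $\sigma(y)\ne0$, let $e=e(y)$ be the direction of $\sigma(y)$ and $S$ its support. Bound $|\xi-y|$ below by the distance from $\xi$ to the ray of $y$, and apply Cauchy–Schwarz. This gives
$$|\xi-y|^2\ge|\xi|^2-\langle e,\xi\rangle^2-\sum_{i\notin S}\sigma(-\xi_i)^2 .$$
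Choose $(\cos\varphi,\sin\varphi)$ in the direction of $(\langle e,\xi\rangle,\langle e,g\rangle)$, and put $\zeta=\xi\cos\varphi+g\sin\varphi$. As $e\ge0$,
$$\langle e,\xi\rangle^2+\langle e,g\rangle^2=\langle e,\zeta\rangle^2\le\sum_{i\in S}\sigma(\zeta_i)^2 .$$
Combining the two inequalities,
$$|\xi-y|^2\ge\langle e,g\rangle^2+\sum_i\big[\xi_i^2-\max\{\sigma(\zeta_i)^2,\sigma(-\xi_i)^2\}\big].\tag{8}$$

For fixed $\varphi$, each summand has mean $\mathbb E\min\{\sigma(\zeta_1)^2,\sigma(-\xi_1)^2\}$. By compactness this is at least some $8\eta>0$ whenever $\sin\varphi\ge\delta/6$. The sum is $C(|\xi|^2+|g|^2)$-Lipschitz in $\varphi$. Apply B2 on a finite net of angles. With exponentially small failure probability, $|\xi|,|g|\le2\sqrt n$ and the sum is at least $7\eta n$ for all such $\varphi$. On this event, $\langle e,g\rangle\ge\delta\sqrt n/2$ implies $\sin\varphi\ge\delta/6$.

Put $u=\operatorname{gw}(U)/\sqrt n\le1$ and $v=\max\{\delta^2/4,u^2-3\eta\}^{1/2}$. Let $B=\{y:\langle e(y),g\rangle\ge v\sqrt n\}$. On the event above, (8) gives $\operatorname{dist}(\xi,B)\ge(u+\eta)\sqrt n$.

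Apply B3 conditionally on $g$, together with Gaussian concentration. It follows that $\max_{e\in U'}\langle e,g\rangle<v\sqrt n$, except with exponentially small probability in $(W,g)$. So, outside an exponentially unlikely set of $W$, the median of this maximum over $g$ is at most $v\sqrt n$. Its mean is then at most $v\sqrt n+C$. ∎

Choose $\delta$ with $\delta^{2/5}\le c_1$, and let $l=1+\lceil1/\eta\rceil$. If $L\le l$, then $Z\le2^{nl}$. Otherwise let $T$ be finite. Apply Proposition E.6 to layers $2,\dots,l$. Except with probability $Ce^{-cn}$, the set $U$ of directions of nonzero vectors in $h_l(T)$ is empty or has Gaussian width at most $\delta\sqrt n$.

For the remaining layers, $\psi(\delta\sqrt n)$ lies between $\delta^{2/3}n$ and $c_1n$. By the first assertion, they produce at most $e^{Cn}$ patterns on $U$, except with probability $Ce^{-c\sqrt n}$. Hence $Z(T)\le2^{nl}(1+e^{Cn})$. Let $T$ increase to a dense subset of the sphere. This completes the proof of Theorem 3.2. ∎

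## F Proof of Theorem 3.3

Let $A\ge1$ be a new constant, fixed at the end, and let $c_A$ be sufficiently small in terms of $A$. Until then, $c$ and $C$ do not depend on $A$. For a large integer $k\le c_An$, put
$$\ell=\min\{L,\lfloor c_An/k\rfloor\},\qquad\varepsilon=\frac k{n\ell}\le c_A .$$
We use only the first $\ell$ layers.

Regard the network as a function of its first-layer pre-activation vector, and evaluate it at a standard Gaussian $g\in\mathbb R^n$. Let $h_l$ be the resulting activations, with the convention $|h_0|=1$. Let $g_i$ be the pre-activation of neuron $i$ divided by $|h_{l(i)-1}|$, or $\infty$ if this norm is zero. Let $I$ consist of the first $k$ neurons with $|g_i|\le4\varepsilon$, or of all of them if there are fewer.

For $y\in\mathbb R^n$, let $f(y)\in\mathbb R^I$ list the pre-activations of these neurons at $g+y$, divided by the same norms. Then $f(0)=g_I$. Let $B$ be the derivative of $f$ at $0$. All these objects are determined by $\mathcal H=(g,W_2,\dots,W_\ell)$.

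**Proposition F.1.**

*(a) Let $\varepsilon\le\tau\le4\varepsilon$, and let $y\sim N(0,\tau^2\mathrm{Id})$ be independent of $\mathcal H$. Then*
$$\mathbb P\big(|f(y)-g_I-By|>\varepsilon\sqrt k/A\big)\le Ce^{-Ak}.$$

*(b) With probability at least $1-Ce^{-ck}$ we have $|I|=k$ and $\|B\|\le C$. On the same event, for every closed orthant $O\subset\mathbb R^I$, every $y_0\in[-4,4]^I$ and an independent standard Gaussian $\gamma$,*
$$\mathbb P_\gamma\big(\operatorname{dist}(y_0+B\gamma,O)\le c_2\sqrt k\big)\le e^{-c_2k},\tag{9}$$
*where $c_2>0$ is universal.*

*Proof.* Let $h_l+\tau q_l$ be the activations at $g+y$, and let $\tau p_l$ be the derivative of the activations at $g$ in the direction $y$. To include the first layer, let $h_0=(1,0)$ and $p_0=q_0=(0,1)$ in $\mathbb R^2$, and take $(g,y/\tau)$ as the first weight matrix.

Let $\Gamma_l$ be the Gram matrix of $(h_l,p_l,q_l)$. Fix a small $\delta=\delta(A)$. Let $l_*$ be the first $l$ at which an entry of $\Gamma_l-\Gamma_0$ exceeds $\delta$ in absolute value.

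Given the earlier layers, a row $i$ of layer $l\le l_*$ maps $(h_{l-1},p_{l-1},q_{l-1})$ to a Gaussian triple $\Upsilon_i=(H_i,P_i,Q_i)$ with covariance $\Gamma_{l-1}$. The neuron can switch only if $|H_i|\le\tau|Q_i|$. Hence, entrywise,
$$\Big|\Gamma_l-\frac2n\sum_i\mathbf 1[H_i>0]\,\Upsilon_i\Upsilon_i^\top\Big|\le\frac2n\sum_iE_i,\qquad E_i=|\Upsilon_i|^2\,\mathbf 1[|H_i|\le\tau|Q_i|].$$

By symmetry, the normalized sum on the left has conditional mean $\Gamma_{l-1}$. Add its deviations from this mean over $l\le\min\{l_*,\ell\}$. By B2, applied layer by layer, some entry of the total exceeds $\delta/2$ in absolute value with probability at most $Ce^{-c\delta^2n/\ell}$.

Let $P_i',Q_i'$ be the parts of $P_i,Q_i$ that are independent of $H_i$. If $E_i\ne0$, then $|H_i|\le2\tau|Q_i'|$ and $E_i\le C(P_i'^2+Q_i'^2)$. So the conditional mean of $e^{cE_i}$ is at most $1+C\tau$. The accumulated errors therefore exceed $\delta/2$ with probability at most $e^{C\tau n\ell-c\delta n}\le e^{Ck-c\delta n}$. Since $n/\ell\ge k/c_A$, for small $c_A$ we conclude that
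$$\mathbb P(l_*\le\ell)\le Ce^{-Ak}.$$

For $l\le l_*$, let $e$ be the direction of the component of $p_{l-1}$ orthogonal to $h_{l-1}$. Let $\zeta_i$ be the inner product of row $i$ with $e$. The pairs $(g_i,\zeta_i)$, continued by fresh variables after layer $l_*$, are independent standard Gaussian pairs.

Both $p_{l-1}/|h_{l-1}|$ and $q_{l-1}/|h_{l-1}|$ are within $C\sqrt\delta$ of $e$. Put $R_i=P_i/|h_{l-1}|-\zeta_i$. Whether $i\in I$ is decided by $g_i$ and the earlier rows. Given these, for $i\in I$, the variable $R_i$ is Gaussian with absolute mean and standard deviation at most $C\sqrt\delta$. So $e^{cR_i^2/\delta}$ has conditional mean at most $2$, and
$$\mathbb E\exp\Big(\frac c\delta\sum_{i\in I,\ l(i)\le l_*}R_i^2\Big)\le2^k .$$
The same holds with $Q_i$ in place of $P_i$.

Now $(By)_i=\tau P_i/|h_{l-1}|$ and $f_i(y)-g_i=\tau Q_i/|h_{l-1}|$. For small $\delta$, outside an event of probability $Ce^{-Ak}$, both $By$ and $f(y)-g_I$ are therefore within $\tau\sqrt k/(8A)$ of $\tau\zeta_I$. This proves (a).

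A standard Gaussian lies in $[-4\varepsilon,4\varepsilon]$ with probability at least $3\varepsilon$. Hence $|I|=k$ except with probability $Ce^{-ck}$. By concentration of $|\zeta_I|$, the vector $\gamma=y/\tau$ satisfies
$$\sqrt k/2\le|B\gamma|\le3\sqrt k$$
except with probability $Ce^{-ck}$. By Markov's inequality, outside a set of $\mathcal H$ of probability $Ce^{-ck/2}$, these bounds fail with conditional probability at most $e^{-ck/2}$.

For such $\mathcal H$, the upper bound forces $\|B\|\le C$, because $|B\gamma|$ stochastically dominates $\|B\|\,|\gamma_1|$. The lower bound forces $\|B\|_{\mathrm{HS}}^2\ge k/8$. So at least $ck$ rows of $B$ have norm at least $1/4$. Each corresponding coordinate of $y_0+B\gamma$ violates the constraint of $O$ by at least $1$ with probability at least $c$. Thus $\mathbb E_\gamma\operatorname{dist}(y_0+B\gamma,O)\ge c\sqrt k$, and Gaussian concentration gives (9). ∎

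**Proposition F.2.** *If $A>1/c_2$, then two unit vectors at distance at least $\varepsilon$ have the same pattern with probability at most $Ce^{-ck}$.*

*Proof.* Antipodal points almost surely have different patterns. Otherwise let $e$ be the unit tangent vector at the first point $x$ in the direction of the second. Then $x+\varepsilon e$ is a positive combination of the two points, so it lies in any region that contains both.

Take $g=W_1x$ and $y=\varepsilon W_1e$. If the patterns agree, then $f(y)$ lies in the closed orthant of $g_I$. By (9) with $y_0=g_I/\varepsilon$ and by Proposition F.1(a), this has probability at most $Ce^{-ck}$. ∎

**Proposition F.3.** *There is a universal $\Lambda\ge4$ such that the following holds if $A\ge4\Lambda^2+2$. Let $K\subset S^{d-1}$ lie within distance $\varepsilon$ of a unit vector $x_0$, with $\operatorname{gw}(K)>\Lambda\varepsilon\sqrt k$. Then $Z(K)>e^{c_2k/2}$ with probability at least $1-Ce^{-ck}$.*

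*Proof.* Map $x\in K$ to $u=\sqrt{1+\varepsilon^2}\,(x/\langle x,x_0\rangle-x_0)\in x_0^\perp$. Then $|u|\le2\varepsilon$. The map does not decrease distances, so by B1 it does not decrease Gaussian width. Adding one such point to a nonempty set of them raises the Gaussian width by at most $2\varepsilon$. Hence the image contains a finite set $Q$ with
$$\Lambda\varepsilon\sqrt k\le\operatorname{gw}(Q)\le(\Lambda+2)\varepsilon\sqrt k .$$

Let $G=W_1|_{x_0^\perp}$. Write $\sqrt{1+\varepsilon^2}\,W_1x_0=g+\varepsilon\xi$, where $g,\xi$ are independent standard Gaussians, independent of $G$. The point of $K$ corresponding to $u\in Q$ has, on $I$, the signs of $f(\varepsilon\xi+Gu)$. So all these vectors lie in a family $\mathcal O$ of at most $Z(K)$ closed orthants.

*Choosing a point.* Let $\gamma\in\mathbb R^n$ be a further independent standard Gaussian. Let $\Pi$ be the projection onto the row space of $B$, and put $v=\Pi\gamma/|\Pi\gamma|$ (any fixed unit vector if $B=0$). Let $u_*$ maximize $\langle G^\top v,u\rangle$ over $Q$, with maximum $\mu$.

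Given $(\gamma,\mathcal H)$, the vector $G^\top v$ is standard Gaussian and independent of $(\mathrm{Id}-vv^\top)G$. Thus
$$Gu_*=\mu v+|u_*|(\mathrm{Id}-vv^\top)\xi',$$
where $\xi'$ is a standard Gaussian independent of $(\gamma,\mathcal H,\xi,u_*,\mu)$. Consequently
$$y_*:=\varepsilon\xi+Gu_*=y+\theta v,\qquad y=\varepsilon\xi+|u_*|\xi',\qquad\theta=\mu-|u_*|\langle\xi',v\rangle .$$
Given $u_*$, the vector $y$ is independent of $\mathcal H$ and has the law in Proposition F.1(a). Moreover $u_*$ is independent of $\mathcal H$. By Gaussian concentration, except with probability $Ce^{-ck}$,
$$\tfrac12\Lambda\varepsilon\sqrt k\le\theta\le2\Lambda\varepsilon\sqrt k .$$

*Linearizing at this point.* Let $\mathcal B\subset\mathbb R^n$ be the set, determined by $\mathcal H$, on which the error in Proposition F.1(a) exceeds $\varepsilon\sqrt k/A$. The shift $\theta v$ does not depend on $\xi$. The formula for the density of a shifted Gaussian and Cauchy–Schwarz give
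$$\mathbb P_\xi(y+\theta v\in\mathcal B)\le e^{\theta^2/(2\varepsilon^2)}\,\mathbb P_\xi(y\in\mathcal B)^{1/2}.$$
Averaging over the other variables,
$$\mathbb P(y_*\in\mathcal B,\ |\theta|\le2\Lambda\varepsilon\sqrt k)\le Ce^{2\Lambda^2k-Ak/2}\le Ce^{-k}.$$

We always have $|g_I|\le4\varepsilon\sqrt k$. Except with probability $Ce^{-ck}$, we also have $|By|\le C\varepsilon\sqrt k$ and $|\Pi\gamma|\le2\sqrt k$. With probability at least $1-Ce^{-ck}$, therefore,
$$\Big|f(y_*)-\frac\theta{|\Pi\gamma|}B\gamma\Big|\le C_2\varepsilon\sqrt k,\qquad\frac\theta{|\Pi\gamma|}\ge\frac{\Lambda\varepsilon}4 ,$$
where $C_2$ does not depend on $\Lambda$ or $A$.

*Counting orthants.* Choose $\Lambda\ge4C_2/c_2$. Since $f(y_*)$ lies in a member of $\mathcal O$, the last display puts $B\gamma$ within $c_2\sqrt k$ of that member. But $\gamma$ is independent of $(B,\mathcal O,Z(K))$. On the event of Proposition F.1(b), inequality (9) shows that this has conditional probability at most $Z(K)e^{-c_2k}$. Hence $\mathbb P(Z(K)\le e^{c_2k/2})\le Ce^{-ck}$. ∎

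We now prove Theorem 3.3. Fix $\Lambda$, then $A$, then $c_A$, as required above. Either $\ell=L$ or $\ell\ge c_An/(2k)$. In both cases $\psi(\Lambda\varepsilon\sqrt k)\le C_3k$ for a universal $C_3\ge1/c_A$. Take $k=\lfloor\psi(w)/C_3\rfloor$. Then $k\le c_An$ and $\Lambda\varepsilon\sqrt k\le w$.

Let $S$ be a maximal $\varepsilon$-separated subset of $T$. The balls of radius $\varepsilon$ centered in $S$ cover $T$. If one of them meets $T$ in a set of Gaussian width greater than $w$, Proposition F.3 gives the theorem.

Otherwise $|S|\ge\mathcal N(T,w)$. Choose $\min\{|S|,\lceil e^{c'k}\rceil\}$ points of $S$, with $c'$ small. By Proposition F.2 and a union bound, their patterns are distinct with probability at least $1-Ce^{-ck}$. ∎

## G Proof of Theorem 3.4

We may assume that $\Phi$ is large. For the lower bound, choose $w$ with $\psi(w)=\Phi/2$. The definition of $\Phi$ gives $\log\mathcal N(T,w)\ge\Phi/2$, and Theorem 3.3 applies.

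For the upper bound, suppose first that $4\Phi\le c_1n$. Some $w'$ satisfies $\log\mathcal N(T,w')+\psi(w')\le2\Phi$. Choose $w\ge w'$ with $\psi(w)=2\Phi$. Then $\log\mathcal N(T,w)\le2\Phi$, and the first assertion of Theorem 3.2 applies. If $4\Phi>c_1n$, use the second assertion.

Finally, B1 gives $\mathcal N(T',\Lambda w)\le\mathcal N(T,w)$. Together with $\psi(\Lambda w)\le\Lambda^{2/3}\psi(w)$, this proves the Lipschitz property. ∎

## H Proofs for Section 4

**Corollary 4.1.** In fixed dimension, Gaussian width and diameter are comparable. So $\log\mathcal N(T,w)/\log(1/w)\to D$ as $w\to0$. The solution of $\psi(w)=t$ is
$$w=\max\{t^{3/2}/(nL),\ t^{5/2}/n^2\}.$$
Apply Theorem 3.2 with $t=\sqrt{\log n}$ and Theorem 3.3 with $t=(\log n)^2$. In both cases $\log(1/w)\sim\log(n\min\{L,n\})$. ∎

**Corollary 4.2.** Cover $M$ by at most $(Rn^3)^m$ pieces of radius $n^{-3}$. By Dudley's inequality, each has Gaussian width at most $n^{-2}$ for large $n$. Its $\delta$-neighborhood has Gaussian width at most $n^{-2}+\delta\sqrt d$. Since $\psi$ is subadditive and $\psi(n^{-2})\le1$, the upper bound follows.

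For the lower bound, fix $w$. If $w\le n^{-1/2}$, then B1 gives $\log\mathcal N(M_\delta,w)\gtrsim\log n$. Otherwise $\psi(w)\ge n^{1/3}$.

Next, $M_\delta$ contains a cap of radius $\delta$, whose Gaussian width is at least $c\delta\sqrt d$. If $e^h$ sets of Gaussian width at most $w$ cover this cap, Gaussian concentration gives $c\delta\sqrt d\le w+\delta\sqrt{2h}$. So either $h\gtrsim d\ge n$ or $\psi(w)\gtrsim\psi(\delta\sqrt d)$. ∎

**Corollary 4.3.** The lower bounds in 1 and 2 follow by monotonicity. The upper bounds there are trivial if $\Phi=n$. Otherwise, for every $t>\Phi$ there is a $w$ with
$$\log\mathcal N(T,w)\le t,\qquad w\le\max\{t^{3/2}/(nL),\ t^{5/2}/n^2\}.$$
It follows that
$$(nLw)^{2/3}\le t\max\{1,Lt/n\}^{2/3},\qquad(n^2w)^{2/5}\le t\max\{1,n/(Lt)\}^{2/5}.$$
Letting $t\downarrow\Phi$ proves 1 and 2. The second inequality, applied at depth one, proves 3 when $\Phi_{n,1}(T)<n$, and 3 is trivial otherwise. ∎

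**Corollary 4.4.** Here constants may depend on $L$ and $\beta$, and $\psi$ refers to depth one. Let $\iota(y)$ be the direction of $(y,\beta)$. The map $\iota$ is $\beta^{-1}$-Lipschitz, and it is a similarity on the unit sphere. The patterns of layer $l$ are those of one layer without biases on $\iota(h_{l-1}(T))$. Theorem 3.4, applied to the first layer, gives the lower bound.

Since $Z\le2^{nL}$, for the upper bound we may assume that $\Phi/n$ is small. As in Appendix G, cover $T$ by at most $e^{2\Phi}$ sets of Gaussian width at most $w$, where $\psi(w)=2\Phi$.

By B1, a layer with weights $W$ maps a set $K$ to a set of Gaussian width at most $\sqrt{2/n}\operatorname{gw}(WK)$. The function $W\mapsto\operatorname{gw}(WK)$ has mean at most $\sqrt n\operatorname{gw}(K)$, and it is $\operatorname{diam}(K)$-Lipschitz in the Frobenius norm. So the layer multiplies the Gaussian width by at most $C$, except with probability $e^{-3n}$.

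A union bound over pieces and layers gives $\mathcal N(\iota(h_{l-1}(T)),Cw)\le e^{2\Phi}$ for every $l\le L$. Apply Theorem 3.2 to each layer, conditionally on the earlier ones, and multiply the $L$ counts. ∎
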